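\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[plain]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sofa}{\textsf{sofa}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\polylog}{polylog}

\title{The Price of Overlap in Streaming\\ Boolean Matrix Factorization}
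\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how much memory is needed to find overlapping clusters in a bipartite
graph whose left-side vertices, each of degree at most $s$, arrive in a stream.
The task is to output $k$ right-side clusters whose relative Hamming gain is
within a small additive constant of the optimum, when each left-side vertex may
join $t\le\min\{k,s\}$ clusters. We show that the space complexity is
$\tilde\Theta(k(s+t^2))$. The upper bound needs one pass and holds for every
graph. The lower bound holds for any constant number of passes, in random order
and with unlimited running time. For Boolean matrix factorization, where the
overlap is unrestricted, this gives three regimes: $\tilde\Theta(ks)$ for
$k\le\sqrt s$, $\tilde\Theta(k^3)$ for $\sqrt s\le k\le s$, and
$\tilde\Theta(ks^2)$ for $k\ge s$. The lower bound rests on the observation that
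a vertex which chooses several overlapping clusters can be made to verify a
probabilistically checkable proof.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A common way to summarize a sparse bipartite graph is to pick $k$ clusters on
its right side and to describe the neighborhood of each left-side vertex by
these clusters. In \emph{biclustering}, each left-side vertex is described by
one cluster. In \emph{Boolean matrix factorization} (BMF), it is described by a
union of clusters. For example, a shopping basket may combine the ingredients of
several recipes.

Neumann and Miettinen~\cite{NM20} considered both problems in a stream of
left-side vertices of degree at most $s$. Their algorithm \sofa{} finds
right-side clusters in one pass and $\tilde O(ks)$ space, which is about the size
of the output, and assigns the left-side vertices in a second pass. They proved
that a variant of it recovers planted biclusters in optimal space. For BMF they
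keep the same summary of the stream and obtain a heuristic. They evaluate it by
its \emph{relative Hamming gain}, the fraction by which a factorization reduces
the error of the all-zeros matrix.

Their reason for giving no guarantee for BMF is a lower bound on running
time~\cite{CIK16}. That bound does not say whether a summary of size
$\tilde O(ks)$ can contain enough information. The output has the same size with
and without overlap, so one may expect that it can. On the other hand, the
obvious way to get a guarantee is to sample enough vertices for a union bound
over all outputs, and this takes $\tilde O(ks^2)$ space. We therefore ask:
\emph{does it cost memory to let a vertex belong to several clusters, and if so,
how much?}

\subsection*{Our Contributions}
We answer this question up to logarithmic factors, for all values of the
parameters. Suppose that each left-side vertex may join $t$ clusters, and that we
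want the optimal relative Hamming gain up to a small additive constant. Then the
space complexity is
\[
  \tilde\Theta\bigl(k(s+t^2)\bigr).
\]
Thus overlap is free up to $t\approx\sqrt s$, and beyond this point its price is
quadratic.

Our algorithm samples $\tilde O(kt)$ left-side vertices and keeps only
$\tilde O(t+s/t)$ random edges of each. It makes one pass and needs no random
graph model and no separation between the clusters. For $k\le\sqrt s$ it solves
BMF within the space budget of \sofa{}, up to logarithmic factors. We are not
aware of an earlier worst-case guarantee for BMF in this budget. The algorithm
ends with an exhaustive search, so it settles the space complexity but is not
meant for practical use.

Our main contribution is the matching lower bound. It holds for a constant
additive error, for several passes and in random order, and the algorithm only
has to output one good solution. We build graphs in which the best union of
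clusters for a vertex is a proof that one of these clusters encodes a solution of
a linear equation. A good factorization must then solve $\Omega(k)$ linear
systems in $\tilde\Omega(t)$ unknowns each. The main difficulty is that an
approximate solution can divert a constant fraction of its clusters to forge
proofs. We prevent this with random masks and a counting bound for sparse
matrices of low Boolean rank.

As a consequence, we also determine how many vertices have to be sampled before
a static BMF algorithm is run on the sample. The answer is $\tilde\Theta(kt)$.

\textbf{Outline of the Paper.}
Section~\ref{sec:prelim} defines the problem and states the results.
Sections~\ref{sec:first} and~\ref{sec:second} describe the algorithm, and
Section~\ref{sec:hard} describes the hard instances. The proofs are in
Section~\ref{sec:theory}. Section~\ref{sec:related} reviews earlier work and
Section~\ref{sec:conclusion} lists open questions.

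\section{Preliminaries}
\label{sec:prelim}

We first define the problem and state our guarantees. Then we recall two tools
which the lower bound uses.

\subsection{BMF with Bounded Overlap}

Let $G=(U\cup V,E)$ be a bipartite graph with $|U|=m$, $|V|=n$ and
$E\ne\emptyset$. We call the neighborhood $\Gamma(u)\subseteq V$ of $u\in U$ a
\emph{row} and the elements of $V$ \emph{columns}. Every row has at most $s$
elements, and $k,s\le n$. Logarithms are binary, $\lambda=\log(2mn)$, and
$\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\lambda$.

A \emph{solution} is a tuple $R=(V_1,\dots,V_k)$ of \emph{clusters}
$V_i\subseteq V$. For $I\subseteq[k]$ let $V_I=\bigcup_{i\in I}V_i$. The gain of
covering a set $X$ by a set $Y$ is
\[
  g(X,Y)=|X\cap Y|-|Y\setminus X|=2|X\cap Y|-|Y|=|X|-|X\triangle Y|.
\]
We call the elements of $X\triangle Y$ \emph{errors}. For an \emph{overlap}
$t\ge1$ we set
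\[
  g_t(X,R)=\max_{|I|\le t}g(X,V_I),\qquad
  \gain_t(R)=\frac1{|E|}\sum_{u\in U}g_t(\Gamma(u),R),
\]
and $\OPT_t=\max_R\gain_t(R)$. Note that $0\le g_t(X,R)\le|X|$.

In matrix terms, let $B$ be the biadjacency matrix of $G$ and view $R$ as a
$k\times n$ Boolean matrix. Then $\gain_t(R)$ is the maximum of
$1-|\{(i,j):B_{ij}\ne(L\circ R)_{ij}\}|/|E|$ over all
$L\in\{0,1\}^{m\times k}$ with at most $t$ ones per row, where $\circ$ is the
Boolean product. This is the relative Hamming gain of~\cite{NM20}.

In an inclusion-minimal optimal $I$, each cluster covers an element of $X$ which
the others miss. Hence $t=\min\{k,s\}$ is the same as no restriction. This case
is BMF, and we write $\gain(R)$ for it. From now on, $t\le\min\{k,s\}$.

A streaming algorithm reads the rows one at a time. After its last pass it
computes a solution from its memory. A word has $O(\lambda)$ bits. In the lower
bounds, computation and random bits are free.

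\begin{theorem}
\label{thm:upper}
For every $\eps\in(0,1)$ there is a one-pass algorithm which uses
\[
  O\bigl(ks\,\lambda/\eps^2+kt^2\lambda^4/\eps^6\bigr)
\]
words and, for every graph and every order of the rows, returns with probability
at least $1-1/(mn)$ a solution $R$ with $\gain_t(R)\ge\OPT_t-\eps$.
\end{theorem}

\begin{theorem}
\label{thm:lower}
There are absolute constants $\eps_0,c>0$ with the following property. Let
$k\ge2$, $t\le\min\{k,s\}$ and $n\ge4ks$. Suppose that a $p$-pass algorithm
returns, for every graph and with probability at least $2/3$, a solution $R$ with
$\gain(R)\ge\OPT_t-\eps_0$. Then it uses
\[
  \Omega\Bigl(ks+\frac{kt^2}{p\log^ck}\Bigr)
\]
bits. This holds even if $m=O(kt^2)$ and the rows arrive in uniformly random
order, the same in every pass.
\end{theorem}

The lower bound allows the output to use unrestricted overlap, and only compares
it with the optimum for overlap $t$. Since $\gain(R)\ge\gain_t(R)$, the theorems
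match for constant $\eps\le\eps_0$ and constant $p$. For BMF they give the
following space complexity.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccc}
\hline
$k\le\sqrt s$ & $\sqrt s\le k\le s$ & $k\ge s$\\
\hline
$\tilde\Theta(ks)$ & $\tilde\Theta(k^3)$ & $\tilde\Theta(ks^2)$\\
\hline
\end{tabular}
\end{center}

Neumann and Miettinen also turn static algorithms into streaming algorithms by
running them on a random sample~\cite[Section~5.5]{NM20}. The next proposition
shows how many rows such a sample must have.

\begin{proposition}
\label{prop:sample}
From $O(kt\lambda^3/\eps^4)$ independent rows, drawn with probability
proportional to their size, one can compute a solution with the guarantee of
Theorem~\ref{thm:upper}. Conversely, let $k\ge2$ and $n\ge4ks$. Any procedure
which achieves the guarantee of Theorem~\ref{thm:lower} from $N$ independent
rows, drawn uniformly or proportionally to their size, has
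$N=\Omega(kt/\log^{c+1}k)$.
\end{proposition}

\subsection{Codes and Proofs of Proximity}

We use two known results. The \emph{relative distance} of two strings is the
fraction of positions in which they differ.

\begin{fact}[Spielman~\cite{Spi96}]
\label{fact:code}
There is a constant $\beta>0$ such that for every $w$ there is a map
$\Enc\colon\{0,1\}^{w+1}\to\{0,1\}^{w'}$ with $w'=O(w)$ which is computed by a
circuit of size $O(w)$, whose output contains its input in fixed positions, and
whose values have pairwise relative distance at least $\beta$.
\end{fact}

\begin{fact}[Dinur~\cite{Din07}, building on Ben-Sasson and Sudan~\cite{BS08};
see also~\cite{GM07}]
\label{fact:pcpp}
For every $\beta'>0$ there are a finite alphabet $\Sigma$ and a constant
$\gamma'>0$ with the following property. For every Boolean circuit of size $S$
there is a list of at most $S\polylog S$ constraints, each on two variables. The
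variables are the input bits of the circuit and auxiliary variables with values
in $\Sigma$. Every accepted input extends to an assignment which satisfies all
constraints. If an assignment violates less than a $\gamma'$-fraction of the
constraints, then its input bits are within relative distance $\beta'$ of an
accepted input.
\end{fact}

\section{First Pass: Compute Right Clusters}
\label{sec:first}

We now describe the algorithm behind Theorem~\ref{thm:upper}, starting with a
simpler version which uses more space.

\subsection{Warm Up: Sampling Rows}

For a nonempty row $X$ let $f_R(X)=g_t(X,R)/|X|\in[0,1]$. If $X$ is drawn with
probability proportional to its size, then $\E f_R(X)=\gain_t(R)$. A cluster with
more than $2s$ elements makes the gain of every row negative, so it can be
replaced by the empty set. Hence some optimal solution is \emph{small}, meaning
that all of its clusters have at most $2s$ elements. There are at most
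$(n+1)^{2ks}$ small solutions. By Hoeffding's inequality, $O(ks\lambda/\eps^2)$
sampled rows estimate all of their gains, and storing these rows takes
$O(ks^2\lambda/\eps^2)$ words.

\subsection{Sampling Rows and Then Edges}

Two observations improve on this. (1)~A row compares at most $(k+1)^t$ unions of
clusters, and $\tilde O(t)$ random columns per cluster suffice for these
comparisons. Thus there are only $2^{\tilde O(kt)}$ essentially different
functions $f_R$, and $\tilde O(kt)$ rows are enough. (2)~If we keep only a few
edges of each sampled row, we need the full union bound over all small solutions.
However, each kept edge is an independent sample, so $\tilde O(ks)$ edges
\emph{in total} pay for it.

Algorithm~\ref{alg:main} therefore keeps $N$ rows and $h$ edges of each, where
\[
  N=\lceil K_1kt\lambda^3/\eps^4\rceil,\qquad
  h=\lceil K_2\lambda(t+ks/N)/\eps^2\rceil
\]
and $K_1,K_2$ are large constants. For $Y\subseteq V$, let $\hat p_i(Y)$ be the
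fraction of the entries of the list $S_i$ which lie in $Y$. The algorithm
estimates the gain by
\[
  \est(R)=\frac1N\sum_{i=1}^N\ \max_{|I|\le t}
  \Bigl(2\hat p_i(V_I)-\frac{|V_I|}{d_i}\Bigr).
\]

\begin{algorithm}[ht]
\small
\caption{\textsf{Two-stage-sampling}$(U,k,t,\eps)$}
\label{alg:main}
\begin{algorithmic}[1]
\State $\mathit{total}\gets0$
\For{each vertex $u$ of the stream with $\Gamma(u)\ne\emptyset$}
  \State $\mathit{total}\gets\mathit{total}+|\Gamma(u)|$
  \For{$i=1,\dots,N$, independently with probability $|\Gamma(u)|/\mathit{total}$}
    \State $d_i\gets|\Gamma(u)|$
    \State $S_i\gets$ a list of $h$ independent uniform elements of $\Gamma(u)$
  \EndFor
\EndFor
\State \Return a small solution $R$ which maximizes $\est(R)$
\end{algorithmic}
\end{algorithm}

\emph{Space Usage and Running Time.}
The lists take $O(Nh)=O(ks\lambda/\eps^2+kt^2\lambda^4/\eps^6)$ words. The pass
itself takes polynomial time. The last line enumerates all small solutions, which
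takes exponential time but only $O(ks)$ further words.

\section{Second Pass: Compute Left Clusters}
\label{sec:second}

Given $R$, a second pass assigns each vertex $u$ to the clusters in a set $I$
with $|I|\le t$ which maximizes $g(\Gamma(u),V_I)$. The resulting factorization
has relative Hamming gain exactly $\gain_t(R)$.

\emph{Space Usage and Running Time.}
For each vertex we try at most $(k+1)^t$ sets. This needs $O(ks)$ words in
addition to the output.

\section{Hard Instances}
\label{sec:hard}

In this section we construct the graphs behind Theorem~\ref{thm:lower}. An
\emph{equation} is a pair $e=(x,b)\in\F_2^w\times\F_2$, and $y\in\F_2^w$
\emph{satisfies} it if $\langle x,y\rangle=b$. Our graph will contain $\Omega(k)$
groups of rows, one for each of a list of linear systems. The intended solution
has one cluster per group, which encodes a solution of that group's system. Its
other clusters are small \emph{helpers}, which the rows combine into proofs.

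\subsection{Equations as Independent Sets}

We first express ``$y$ satisfies $e$'' as a robust statement about one fixed
graph.

\begin{lemma}
\label{lem:gadget}
There is a constant $\gamma\in(0,1)$ such that for every $w\ge2$ the following
objects exist: an integer $\nu$ with $w\le\nu\le w\polylog w$; a graph $\cG$ of
degree $O(1)$ on a set $\cV$ of $\Theta(\nu)$ vertices; disjoint edges
$\{v_{j,0},v_{j,1}\}$, $j\in J$, of $\cG$; a set $W_e\subseteq\cV$ for every
equation $e$; and maps $\enc\colon\F_2^w\to\{0,1\}^J$ and
$\dec\colon\{0,1\}^J\to\F_2^w$. They have these properties.
\begin{enumerate}
\item[(1)] $|\cV|\ge\nu$, and every independent set has at most $\nu$ vertices.
\item[(2)] If $y$ satisfies $e$, then some independent set $I\subseteq W_e$ of
size $\nu$ contains $v_{j,\enc(y)_j}$ for all $j\in J$.
\item[(3)] Let $z\in\{0,1\}^J$. If an independent set $I\subseteq W_e$ with
$|I|\ge(1-\gamma)\nu$ contains $v_{j,z_j}$ for all but at most $\gamma\nu$
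indices $j$, then $\dec(z)$ satisfies $e$.
\end{enumerate}
\end{lemma}

We call the vertices $v_{j,0},v_{j,1}$ \emph{ports}.

\subsection{Blocks and Masks}

A \emph{block} consists of sets $H_{v,i}$ of columns, called \emph{helpers}, for
$v\in\cV$ and $i\in[8]$. It has three kinds of columns:
\begin{itemize}
\item for each edge $vv'$ of $\cG$ and all $i,i'\in[8]$, two \emph{edge columns}
which lie exactly in $H_{v,i}$ and $H_{v',i'}$;
\item for each $(v,i)$, $12\deg(v)+1$ \emph{private columns} which lie only in
$H_{v,i}$;
\item for each port $v$ and each $i$, one \emph{switch column} which lies only in
$H_{v,i}$.
\end{itemize}
Let $M=\Theta(\nu)$ be the number of columns of a block. Each helper has size
$O(1)$, each column lies in at most two helpers, and $M\ge8|\cV|$.

We will have $2M\le k$. We take $\lfloor k/(2M)\rfloor$ disjoint blocks and
attach $M$ \emph{real groups} to each. Thus there are
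$K=M\lfloor k/(2M)\rfloor\in[k/4,k/2]$ real groups, $K$ \emph{block columns}, and
at most $K$ helpers.

Each real group $a$ has a \emph{mask} $\mu_a\colon\cV\to[8]$. Its \emph{active}
helpers are the sets $H^a_v=H_{v,\mu_a(v)}$ of its own block. Let
$P_a=\bigcup_vH^a_v$, and let $C_a$ be the set of switch columns in $P_a$. We
identify $C_a$ with the set of ports.

Without masks, one extra cluster could cover all useful edge columns for a whole
block. With masks, a few extra clusters help very little, even if each group may
take any union of them. The next lemma makes this precise. Here $\rk(Z)$ is the
Boolean rank, that is, the least number of rectangles whose union is the set of
ones of $Z$.

\begin{lemma}
\label{lem:masks}
For every $\delta\in(0,1)$ there is a $\sigma>0$, depending only on $\delta$,
with the following property. If $M\ge\log^3(4k)$, then the masks can be chosen so
that
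\[
  \sum_ag(P_a,Z_a)\le\delta KM+\frac M\sigma\rk(Z)
\]
for every Boolean matrix $Z$ whose rows $Z_a$ are sets of block columns, indexed
by the real groups.
\end{lemma}

\subsection{The Rows}
\label{sec:rows}

Fix a constant $\delta>0$ such that $3\delta M\le\gamma\nu/2000$ for all $w$. Let
$\sigma$ be given by Lemma~\ref{lem:masks} and set
$\Lambda=\lceil9+9/\sigma\rceil M$. Let $w$ be the largest multiple of $100$ for
which $\Lambda+M\le t$. We only use the construction when $t$ exceeds both a
large constant and a large constant power of $\log k$. Then $w\ge t/\polylog t$,
and we may assume that $w$ is large and that $w\ge\log^3(4k)$. Fix masks as in
Lemma~\ref{lem:masks}.

We add \emph{dummy groups} until the number of helpers and groups together is
exactly $k$. Each group $a$, real or dummy, gets its own set $Q_a$ of $\Lambda$
new \emph{tag columns}. Each real group is given a list of $\rho=3w/2$ equations.
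For an equation $e$, let $X_{a,e}\subseteq P_a$ consist of $C_a$, the edge
columns which lie in two active helpers of $a$, and the private columns of
$H_v^a$ for all $v\in W_e$. The graph has the following rows:
\begin{itemize}
\item \emph{helper rows:} $\Lambda\rho$ copies of each helper;
\item \emph{tag rows:} $\rho$ copies of $Q_a$, for each group $a$;
\item \emph{switch rows:} $\rho/2$ copies of $Q_a\cup C_a$, for each real group
$a$;
\item \emph{equation rows:} $Q_a\cup X_{a,e}$, for each real group $a$ and each
$e$ in its list.
\end{itemize}
The tag and switch rows together charge the cluster of group $a$ half a unit per
equation for each column of $C_a$ that it contains. We will see that this makes
it best to take exactly one port from each pair.

Every row has at most $\Lambda+M\le t\le s$ elements. We use at most
$K+k\Lambda\le2kt$ columns, and the remaining columns are isolated. Furthermore,
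$m=O(kt^2)$ and $|E|=O(\rho K\Lambda)=O(\rho K\nu)$. Only the equation rows
depend on the equations.

\section{Theoretical Guarantees}
\label{sec:theory}

We now prove all statements from Sections~\ref{sec:prelim} and~\ref{sec:hard}.

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\eta=\eps/106$. We start by showing that there are few essentially different
functions $f_R$.

\begin{lemma}
\label{lem:classes}
The solutions can be partitioned into $\exp(O(kt\lambda^3/\eta^2))$ classes such
that $|f_R(X)-f_{R'}(X)|\le24\eta$ for every nonempty row $X$ and all $R,R'$ in
the same class.
\end{lemma}
\begin{proof}
Fix $R$ and a power of two $d<2s$, and consider the rows with $d/2<|X|\le d$. Let
$V^d_i=V_i$ if $|V_i|\le2d$, and $V_i^d=\emptyset$ otherwise. Using a larger
cluster gives negative gain, so $g_t(X,R)=\max_{|I|\le t}g(X,V^d_I)$.

Let $\kappa=\lceil K_3t\lambda/\eta^2\rceil$ and $q=\min\{1,\kappa/d\}$. Let $S$
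contain each column independently with probability $q$. By a Chernoff bound, a
fixed set $T$ satisfies
\begin{equation}
\label{eq:colsample}
  \bigl||T\cap S|/q-|T|\bigr|\le\eta\max\{|T|,d\}
\end{equation}
except with probability $2e^{-\eta^2\kappa/3}$. There are at most
$(m+1)(k+1)^t$ sets of the form $V_I^d$ or $X\cap V_I^d$ with $|I|\le t$. For a
large constant $K_3$ we can therefore fix an $S$, depending on $R$ and $d$, such
that \eqref{eq:colsample} holds for all of them. Call
$(V_i^d\cap S)_{i\in[k]}$ the \emph{fingerprint} of $R$ at scale $d$. Its sets
have size at most $2qd(1+\eta)\le3\kappa$, so there are at most
$(n+1)^{3\kappa k}$ fingerprints at each of the $O(\lambda)$ scales. Put two
solutions in the same class if all their fingerprints agree.

The number $\tilde g_I=g(X,V_I^d\cap S)/q$ is determined by $X$, $I$ and the
fingerprint. If $|V_I^d|\le4d$, then $|\tilde g_I-g(X,V_I^d)|\le6\eta d$ by
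\eqref{eq:colsample}. Otherwise $g(X,V_I^d)<0$ and
$\tilde g_I\le2(1+\eta)d-4(1-\eta)d<0$. Both quantities vanish for
$I=\emptyset$. Hence $\max_{|I|\le t}\tilde g_I$ is within
$6\eta d\le12\eta|X|$ of $g_t(X,R)$, which implies the lemma.
\end{proof}

Let $X_i$ be the row from which the final list $S_i$ was drawn. The rows
$X_1,\dots,X_N$ are independent, and each is drawn with probability proportional
to its size. Let $\bar f(R)=\frac1N\sum_if_R(X_i)$. We apply Hoeffding's
inequality with error $\eta$ to one solution from each class. For large $K_1$, a
union bound shows that with probability at least $1-1/(2mn)$,
\begin{equation}
\label{eq:rows}
  |\bar f(R)-\gain_t(R)|\le49\eta\qquad\text{for all solutions }R.
\end{equation}
Next, we bound the error caused by sampling edges.

\begin{lemma}
\label{lem:edges}
Given $X_1,\dots,X_N$, with probability at least $1-1/(2mn)$ all small solutions
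$R$ satisfy $|\est(R)-\bar f(R)|\le4\eta$.
\end{lemma}
\begin{proof}
Fix $R$, and let
$\zeta_i=\max_{|I|\le t}\bigl|\hat p_i(V_I)-|X_i\cap V_I|/d_i\bigr|$ and
$\zeta=\frac1N\sum_i\zeta_i$. Then $|\est(R)-\bar f(R)|\le2\zeta$. Each
$\hat p_i(V_I)$ is an average of $h$ independent indicators. The maximal
inequality for subgaussian variables gives
$\E\zeta_i\le\sqrt{\ln(2(k+1)^t)/(2h)}\le\eta$ for large $K_2$.

The variable $\zeta$ is a function of $Nh$ independent samples, and changing one
sample changes it by at most $1/(Nh)$. By McDiarmid's inequality,
$\Prob(\zeta>2\eta)\le e^{-2\eta^2Nh}$. Since $Nh\ge K_2ks\lambda/\eps^2$, a
union bound over the at most $(n+1)^{2ks}$ small solutions finishes the proof.
\end{proof}

Thus, with probability at least $1-1/(mn)$, we have
$|\est(R)-\gain_t(R)|\le53\eta=\eps/2$ for all small $R$. Some small solution is
optimal, so the output has gain at least $\OPT_t-\eps$. The space was bounded in
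Section~\ref{sec:first}. This proves Theorem~\ref{thm:upper}.

\subsection{Proof of Lemma~\ref{lem:gadget}}

We combine Fact~\ref{fact:pcpp} with the expander replacement of Papadimitriou
and Yannakakis~\cite{PY91} and a conflict graph as in Feige et
al.~\cite{FGLSS96}.

By Fact~\ref{fact:code}, a circuit of size $O(w)$ with $2w'$ inputs accepts
exactly the strings $(\Enc(e),\Enc(y,0))$ for which $y$ satisfies $e$. Apply
Fact~\ref{fact:pcpp} with $\beta'=\beta/8$ and let $\kappa$ be the number of
constraints. By repeating the list we may assume that $\kappa\ge w'$. Let
$q=\lceil\kappa/w'\rceil$.

Replace each variable by a \emph{cloud} of copies, one for each of its
occurrences, and impose each constraint on its own two copies. Add $q$
\emph{extra} copies to the cloud of each input bit. On each cloud, impose
equality constraints along the edges of a graph with bounded degree and constant
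edge expansion. The number of copies is $\nu=2\kappa+2w'q$. Thus
$w\le\nu\le w\polylog w$, $\nu\le6\kappa$ and $\nu\le4w'q$.

The vertices of $\cG$ are the pairs (copy, value). Two vertices are adjacent if
they give different values to the same copy, or if together they violate a
constraint. The degree is bounded and (1) holds. Let $W_e$ contain all vertices
except those which give an extra copy of the $i$th bit of the first half of the
input, for some $i$, a value other than $\Enc(e)_i$. Let $J$ be the set of extra
copies of the second half, and let $v_{j,b}$ give copy $j$ the value $b$. Let
$\enc(y)$ be $\Enc(y,0)$ with each bit repeated $q$ times, and let $\dec(z)$ be a
vector $y$ for which $\enc(y)$ is closest to $z$. A satisfying assignment which
extends $(\Enc(e),\Enc(y,0))$ yields (2).

For (3), view $I$ as an assignment to all but at most $\gamma\nu$ copies and
complete it arbitrarily. Each violated constraint involves a copy missed by $I$,
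so $O(\gamma\nu)$ constraints are violated. In each cloud, every value other than
a most frequent one occupies at most half of the copies. By expansion, only
$O(\gamma\nu)$ copies disagree with the plurality value of their cloud.

Hence the plurality assignment violates an $O(\gamma)$-fraction of the $\kappa$
original constraints. The first half of its input is within relative distance
$O(\gamma)$ of $\Enc(e)$, because $I\subseteq W_e$. The second half, with each
bit repeated $q$ times, is within relative distance $O(\gamma)$ of $z$. For small
$\gamma$, Fact~\ref{fact:pcpp} gives an accepted input $(\Enc(e'),\Enc(y',0))$
such that $\Enc(e)$ and $z$ are within relative distance
$\beta/4+O(\gamma)<\beta/2$ of $\Enc(e')$ and $\enc(y')$, respectively. Therefore
$e'=e$ and $\dec(z)=y'$, and this vector satisfies $e$.

\subsection{Proof of Lemma~\ref{lem:masks}}

Choose all values $\mu_a(v)$ independently and uniformly. We first consider a
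fixed matrix. Let $\theta>0$ be a constant such that every helper has size at
most $1/(2\theta)$. For a fixed set $Y$ of block columns,
$|Y\cap P_a|\le\sum_v|Y\cap H_v^a|$. The summands are independent, and their
expectations add up to at most $2|Y|/8$. Since $e^x\le1+2x$ on $[0,1]$, we get
$\E e^{2\theta|Y\cap P_a|}\le e^{\theta|Y|}$, that is,
$\E e^{\theta g(P_a,Y)}\le1$. The groups are independent. Writing
$\Phi(Z)=\sum_ag(P_a,Z_a)$, we obtain for each fixed $Z$ that
\begin{equation}
\label{eq:fixedZ}
  \Prob\bigl(\Phi(Z)>\delta KM/2\bigr)\le e^{-\theta\delta KM/2}.
\end{equation}

Next, we restrict the matrices which need to be considered. Let
$\Delta=\lceil4/\delta\rceil$. Call a matrix \emph{trimmed} if each row and each
column has at most $\Delta M$ ones, and if it is a union of at most $\sigma K$
nonempty rectangles $U_i\times T_i$ such that $U_i$ and $T_i$ meet the same
blocks.

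Every $Z$ with $\rk(Z)\le\sigma K$ can be trimmed while decreasing $\Phi$ by at
most $\delta KM/2$. First erase the rows with $g(P_a,Z_a)<0$. The other rows have
at most $2M$ ones. Then erase the columns with more than $\Delta M$ ones. There
are at most $2K/\Delta$ of them and each lies in at most $M$ sets $P_a$, so we
lose at most $\delta KM/2$. Neither step increases the rank. Finally, delete from
each rectangle the rows and columns of those blocks which only one of its two
sides meets. This removes only entries whose row and column lie in different
blocks, so it does not decrease $\Phi$.

We claim that a nonzero trimmed matrix can be described with
$O(\sqrt\sigma\Delta KM)$ bits. Listing the rectangles directly would lose a
logarithmic factor, so we describe each one relative to the union $Z^{<i}$ of the
earlier ones. Let $u_i=|U_i|$. Choose $a\in U_i$ which minimizes
$|T_i\setminus Z^{<i}_a|$ and let $x_i\le\Delta M$ be the minimum. Rectangle $i$
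adds at least $u_ix_i$ new ones, and hence
\[
  \sum_iu_ix_i\le\Delta KM,\qquad\sum_ix_i\le\sigma\Delta KM.
\]
Let $b=\lceil\log(K+1)\rceil$, so that $b^3\le M$. To describe $T_i$ we write
down $a$ and $x_i$ with $2b$ bits, and the subset $T_i\cap Z_a^{<i}$ of
$Z_a^{<i}$ with at most $\Delta M$ bits. For the remaining $x_i$ columns we use
one of two formats, indicated by one bit.
\begin{itemize}
\item If $u_i\ge b^2$, we list them with $x_ib\le x_i\sqrt{u_i}$ bits.
\item If $u_i<b^2$, we list the blocks which $U_i$ meets, and their number, with
at most $b^3\le M$ bits. The $x_i$ columns lie in these blocks. This leaves at
most $(u_iM)^{x_i}/x_i!\le u_i^{x_i}e^M$ possibilities, so
$2x_i\sqrt{u_i}+O(M)$ bits suffice.
\end{itemize}
By the Cauchy--Schwarz inequality,
$\sum_ix_i\sqrt{u_i}\le\sqrt\sigma\Delta KM$. So all sets $T_i$ together cost
$O(\sigma\Delta KM+\sqrt\sigma\Delta KM)$ bits. The sets $U_i$ are described in
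the same way, with rows and columns exchanged. This proves the claim.

If $\sigma$ is small enough in terms of $\delta$ and $\theta$, a union bound over
\eqref{eq:fixedZ} gives masks with $\Phi(Z)\le\delta KM/2$ for all trimmed $Z$.
Then $\Phi(Z)\le\delta KM$ whenever $\rk(Z)\le\sigma K$. If $\rk(Z)>\sigma K$,
then $\Phi(Z)\le KM\le M\rk(Z)/\sigma$. This proves the lemma.

\subsection{Proof of Theorem~\ref{thm:lower}}

We first show that a good solution for the graph of Section~\ref{sec:rows}
reveals approximate solutions of the linear systems. Then we show that finding
these requires much communication.

We begin with covers which use only switch columns and active helpers. Fix a real
group $a$. For $D\subseteq C_a$ and $I\subseteq\cV$ let
$Y(D,I)=D\cup\bigcup_{v\in I}H_v^a$. Define $z=z(D)\in\{0,1\}^J$ as follows. If
$D$ contains exactly one port of pair $j$, then $v_{j,z_j}$ is the other one.
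Otherwise $z_j=0$. Let $\psi=\nu+\frac32|J|$.

\begin{lemma}
\label{lem:local}
For all $D$, $I$ and $e$:
\begin{enumerate}
\item[(1)] $g(C_a,Y(D,I))\le|D|$.
\item[(2)] $g(X_{a,e},Y(D,I))\le\psi+|D|/2$. If $\dec(z(D))$ violates $e$, then
the bound improves by $\gamma\nu/2$.
\item[(3)] If $y$ satisfies $e$ and $D=\{v_{j,1-\enc(y)_j}:j\in J\}$, then
$g(X_{a,e},Y(D,I'))=\nu+2|J|$ for some $I'$ of size $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each helper has at most one column in $C_a$ and at least one private column. This
gives (1).

The helper $H_v^a$ has $2\deg(v)$ edge columns in $X_{a,e}$ and $14\deg(v)$ edge
columns outside of it. So its edge and private columns together contribute
exactly $1$ to the gain if $v\in W_e$, and at most $-1$ otherwise. Two active
helpers intersect only if their vertices are adjacent, and then they share two
columns of $X_{a,e}$. Hence, with $E(I)$ the set of edges of $\cG$ inside $I$,
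\begin{equation}
\label{eq:local}
  g(X_{a,e},Y(D,I))\le|I\cap W_e|-|I\setminus W_e|-2|E(I)|+|D\cup(I\cap C_a)|,
\end{equation}
with equality if $I\subseteq W_e$. Now (3) follows from
Lemma~\ref{lem:gadget}(2).

The right side of \eqref{eq:local} does not decrease if we remove from $I$ a
vertex outside $W_e$ or an endpoint of an edge of $E(I)$. For (2) we may thus
assume that $I\subseteq W_e$ is independent. Let $n_0$ and $n_2$ count the pairs
of ports of which $D$ contains none and both, respectively. Let $n_\times$ count
the other pairs for which $v_{j,z_j}\notin I$. The set $I$ contains at most one
port of each pair, so $|D\cup(I\cap C_a)|\le2|J|-n_0-n_\times$. Since
$|D|=|J|-n_0+n_2$, we get
\[
  g(X_{a,e},Y(D,I))\le\psi+\frac{|D|}2-(\nu-|I|)-\frac{n_0+n_2}2-n_\times.
\]
We have $|I|\le\nu$. If $\dec(z)$ violates $e$, then Lemma~\ref{lem:gadget}(3)
gives $\nu-|I|>\gamma\nu$ or $n_0+n_2+n_\times>\gamma\nu$. This proves (2).
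\end{proof}

Next, we treat arbitrary solutions.

\begin{lemma}
\label{lem:decode}
There are a constant $\eps_0>0$ and a map from solutions $R$ to vectors
$(\hat y_a)_a$, which does not depend on the equations, with the following
property. Suppose that the equations of each real group have a common solution
and that $\gain(R)\ge\OPT_t-\eps_0$. Let $\viol_a$ be the fraction of the
equations of group $a$ which $\hat y_a$ violates. Then
$\sum_a\viol_a\le K/1000$.
\end{lemma}
\begin{proof}
The \emph{surplus} of a helper row under a cover is its gain minus its size. The
surplus of any other row is its gain minus $\Lambda$. Let $\Psi(R)$ be the total
surplus under optimal covers from $R$, divided by $\rho$. Then $\gain(R)$ equals
$\rho\Psi(R)/|E|$ plus a number which does not depend on $R$.

\emph{The intended solution.}
Let $y_a$ solve the system of group $a$. Take as clusters all helpers, the sets
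$Q_a$ of the dummy groups, and $Q_a\cup\{v_{j,1-\enc(y_a)_j}:j\in J\}$ for each
real group. Helper rows and dummy tag rows can be covered with surplus $0$. The
tag, switch and equation rows of a real group can be covered with surplus $-|J|$,
$|J|$ and $\nu+2|J|$, the last by Lemma~\ref{lem:local}(3). No row uses more than
$\nu+1\le t$ clusters, and the total surplus is $\rho K\psi$. Thus our assumption
on $R$ gives
\begin{equation}
\label{eq:psi-lower}
  \Psi(R)\ge K\psi-\eps_0|E|/\rho.
\end{equation}

\emph{Identifying the clusters.}
Fix an optimal set of clusters for each helper row and each tag row, the same for
all copies of a row. This choice does not involve the equations. Let $\omega_1$
be the number of helpers whose row has an error. Let $\omega_2$ be the total
number of errors in tag columns, taken over one tag row of each group. Put
$\omega=\omega_1+\omega_2/\Lambda$. The helper rows and these errors together
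contribute at most $-\Lambda\omega$ to $\Psi(R)$.

We call the $k$ helpers and groups \emph{types}. A group $a$ \emph{owns} a cluster
if the cluster meets $Q_a$ and is used by the tag row of $a$ but not by the tag
row of any other group. A helper owns a cluster if the cluster is a subset of it
and contains one of its private columns. No cluster has two owners.

A helper is \emph{weak} if its row has an error. A group is weak if the clusters
it owns cover less than half of $Q_a$. A column of $Q_a$ which lies in no cluster
owned by $a$ is an error in some tag row: either the tag row of $a$ misses it, or
it is also covered in the tag row of another group. Hence at most $2\omega$ types
are weak. Every other type owns a cluster, and we choose one as its
\emph{representative}. As there are $k$ clusters and $k$ types, at most $2\omega$
clusters are \emph{left over}.

A helper is \emph{good} if it has a representative which equals it. A group is
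good if it has a representative which contains at least half of $Q_a$. A group
which is neither weak nor good owns a leftover cluster. A helper which is neither
weak nor good contains a nonempty cluster other than its representative. This
cluster is left over, since it contains no tag column and no private column of
another helper. A leftover cluster accounts in this way for one group or for at
most two helpers. So at most $6\omega$ types are not good. Call a cluster
\emph{spare} unless it represents a good type. There are at most $6\omega$ spare
clusters.

For a good real group $a$, let $D_a$ be the part of its representative in $C_a$,
and let $O_a$ be the set of all other block columns of the representative. We
define $\hat y_a=\dec(z(D_a))$. For the other real groups we set $\hat y_a=0$.

\emph{Bounding the surplus.}
For a real group $a$, let $\adv_a\ge0$ be the maximum of $g(P_a,Z_a)$, where
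$Z_a$ ranges over the unions of spare clusters, restricted to the block columns.
The maximizers form a matrix of Boolean rank at most $6\omega$. By
Lemma~\ref{lem:masks},
\begin{equation}
\label{eq:adv}
  \sum_a\adv_a\le\delta KM+6\omega M/\sigma.
\end{equation}

Consider a switch or equation row $Q_a\cup X$, where
$C_a\subseteq X\subseteq P_a$. Let $Y$ be the set of block columns in its cover.
Its surplus is $g(X,Y)$ minus the number of errors outside the block columns, and
in particular at most $M$. We claim that if $a$ is good, the surplus is at most
\begin{equation}
\label{eq:row}
  \max_Ig(X,Y(D_a,I))+|O_a\cap X|+\adv_a.
\end{equation}
This quantity is nonnegative. If the row uses the representative of another good
group, its surplus is at most $M-\Lambda/2\le0$ and the claim holds. Otherwise $Y$
is a union of some helpers, possibly $D_a\cup O_a$, and a set $Z'$ which comes
from spare clusters. Helpers which are not active for $a$ are disjoint from $X$,
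so dropping them from the union does not decrease $g(X,\cdot)$. Neither does
adding $D_a\subseteq X$. Dropping $O_a$ costs at most $|O_a\cap X|$. We are left
with $Y(D_a,I)\cup Z'$ for some $I$. Both $X$ and $Y(D_a,I)$ lie in $P_a$, so
dropping $Z'$ costs at most $|Z'\cap P_a|-|Z'\setminus P_a|\le\adv_a$. This proves
the claim.

The tag row of a good real group uses its representative. It therefore has at
least $|D_a|+|O_a|$ errors in block columns, which are not counted in $\omega$.
By \eqref{eq:row} and Lemma~\ref{lem:local}, the remaining contribution of the
group to $\Psi(R)$ is at most
\begin{align*}
  &-|D_a|-|O_a|+\frac{|D_a|+\adv_a}2
   +\Bigl(\psi+\frac{|D_a|}2-\frac{\gamma\nu}2\viol_a+|O_a|+\adv_a\Bigr)\\
  &\qquad=\psi+\frac32\adv_a-\frac{\gamma\nu}2\viol_a.
\end{align*}
The last expression is nonnegative for every real group. A real group which is
not good contributes at most $\frac32M$, and a dummy group at most $0$. Summing up
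and using \eqref{eq:adv},
\begin{align*}
  \Psi(R)&\le K\psi+\Bigl(9M+\frac{9M}\sigma-\Lambda\Bigr)\omega
     +\frac32\delta KM-\frac{\gamma\nu}2\sum_a\viol_a\\
  &\le K\psi+\frac32\delta KM-\frac{\gamma\nu}2\sum_a\viol_a.
\end{align*}
Together with \eqref{eq:psi-lower} this gives
\[
  \frac1K\sum_a\viol_a\le\frac{3\delta M}{\gamma\nu}
  +\frac{2\eps_0|E|}{\gamma\nu\rho K}\le\frac1{2000}+O(\eps_0),
\]
which is at most $1/1000$ for a small constant $\eps_0$.
\end{proof}

Now we turn to communication. Let $\ell=4w/5$ and let $y_1,\dots,y_K\in\F_2^w$ be
independent and uniform. For each $a$, Alice receives a list $\xi_a$ and Bob
receives a list $\xi'_a$ of $\ell$ equations $(x,\langle x,y_a\rangle)$, where
all vectors $x$ are independent and uniform. The next proof combines the
information-theoretic direct sum method~\cite{BJKS04} with a stopping argument in
the spirit of Raz~\cite{Raz17}.

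\begin{lemma}
\label{lem:comm}
Let $w$ be a large multiple of $100$. Consider a deterministic protocol with at
most $2^{w/10}$ alternating messages of fixed lengths and at most $10^{-5}Kw^2$
bits in total, whose transcript determines vectors $\hat y_1,\dots,\hat y_K$.
Then $\frac1K\sum_a\Prob(\hat y_a=y_a)<1/2$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the transcript and $\mathbf y=(y_a)_a$. Given $\mathbf y$, the $2K$
lists are independent. Hence, writing $\mathrm I$ for mutual information,
\begin{equation}
\label{eq:info}
  \sum_a\bigl(\mathrm I(\xi_a;\Pi\mid\mathbf y)
  +\mathrm I(\xi'_a;\Pi\mid\mathbf y)\bigr)\le10^{-5}Kw^2.
\end{equation}
Fix $a$, condition on all $y_{a'}$ with $a'\ne a$, and drop the index $a$. The
other lists now act as independent private coins of the two players.

Let $\E_0$ refer to uniformly random lists, whose right-hand sides are random as
well. Given $y$, the density of $\xi$ with respect to this distribution is
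$2^\ell$ if $y$ solves $\xi$, and $0$ otherwise. Let $\pi$ be a sequence of
initial messages. By the rectangle property, its probability given
$(y,\xi,\xi')$ can be written as $q_\pi F_\pi(\xi)F'_\pi(\xi')$ with
$F_\pi,F'_\pi\ge0$ and $\E_0F_\pi=\E_0F'_\pi=1$. Here $q_\pi$ is the probability
of $\pi$ for independent uniform lists, and we ignore sequences with $q_\pi=0$. A
message of Alice does not change $F'_\pi$, and a message of Bob does not change
$F_\pi$.

Let $r=w/50$. Call $\xi$ \emph{light} for $\pi$ if $F_\pi(\xi)\le2^{r^2}$. Let
$\tilde F_\pi$ equal $F_\pi$ on light lists and $0$ on the others, and put
\[
  \cL_\pi(y)=\E[\tilde F_\pi(\xi)\mid y],\qquad
  T_\pi=\{y:\cL_\pi(y)>2^{r+1}\}.
\]
Define lightness of $\xi'$, $\cL'_\pi$ and $T'_\pi$ in the same way. We first show
that
\begin{equation}
\label{eq:mass}
  \sum_{y\in T_\pi}\cL_\pi(y)\le2^{\ell+2r+1}.
\end{equation}
Let $\chi(\xi)$ be the number of solutions of $\xi$ in $T_\pi$. Condition a
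uniform list on having fewer than $r$ given vectors among its solutions. A
further vector is then a solution with probability $2^{-\ell}$, unless it is one
of the at most $2^r$ points of their affine span. Hence
$\E_0\chi^r\le(2^r+2^{-\ell}|T_\pi|)^r$. Since $\E_0\tilde F_\pi\le1$, H\"older's
inequality gives
\[
  \sum_{y\in T_\pi}\cL_\pi(y)=2^\ell\,\E_0[\tilde F_\pi\chi]
  \le2^\ell\bigl(\E_0[\tilde F_\pi\chi^r]\bigr)^{1/r}
  \le2^{\ell+2r}+2^r|T_\pi|.
\]
The last term is at most half of the left side, so \eqref{eq:mass} follows. The
same bound holds for Bob.

Let $\tau$ be the shortest initial sequence $\pi$ of messages of $\Pi$ with
$y\in T_\pi\cup T'_\pi$. If there is one, we say that the protocol is
\emph{stopped}. Otherwise let $\tau=\Pi$. For each $y_0$ and each possible value
$\pi$ of $\tau$ given $y=y_0$,
\begin{equation}
\label{eq:joint}
  \Prob(y=y_0,\ \tau=\pi,\ \xi\text{ and }\xi'\text{ are light for }\pi)
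  =2^{-w}q_\pi\cL_\pi(y_0)\cL'_\pi(y_0).
\end{equation}
If $\hat y=y$, then one of the following three events occurs.

\emph{Both lists are light for $\tau$ and the protocol is stopped.}
Initially $\cL_\pi=\cL'_\pi=1$, and each message changes only one of these
functions. So one of $\cL_\tau(y)$ and $\cL'_\tau(y)$ is at most $2^{r+1}$. The
numbers $q_\pi$ add up to $1$ for each fixed number of messages. By
\eqref{eq:mass} and \eqref{eq:joint}, this event has probability at most
$2\cdot2^{w/10}\cdot2^{-w}\cdot2^{r+1}\cdot2^{\ell+2r+1}=2^{3-w/25}$.

\emph{Both lists are light for $\tau$, the protocol is not stopped, and
$\hat y=y$.}
Each transcript determines one vector $\hat y$. By \eqref{eq:joint}, this event
has probability at most $2^{2r+2-w}$.

\emph{One of the lists is not light for $\tau$.}
For each possible value $\pi$ of $\tau$ given $y$,
\[
  \frac{\Prob(\tau=\pi\mid\xi,y)}{\Prob(\tau=\pi\mid y)}
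  =\frac{F_\pi(\xi)}{\E[F_\pi(\xi)\mid y]}\ge2^{-\ell}F_\pi(\xi).
\]
The logarithm of this ratio, evaluated at $\pi=\tau$, has expectation
$\mathrm I(\xi;\tau\mid y)\le\mathrm I(\xi;\Pi\mid y)$, because $\tau$ is a
function of $\Pi$ and $y$. Its negative part has expectation at most
$\max_{0<x\le1}x\log(1/x)<1$. By Markov's inequality, $\xi$ fails to be light with
probability at most $(\mathrm I(\xi;\Pi\mid y)+1)/(r^2-\ell)$. The same holds for
$\xi'$.

Averaging over the conditioning and over $a$, and using \eqref{eq:info}, we obtain
\[
  \frac1K\sum_a\Prob(\hat y_a=y_a)
  \le2^{3-w/25}+2^{2r+2-w}+\frac{10^{-5}w^2+2}{w^2/2500-\ell},
\]
which is less than $1/2$ for large $w$.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:lower}. Consider an algorithm as
in the theorem which uses $S$ bits.

\emph{The term $ks$.}
Split $4ks$ columns into $ks$ quadruples. Take $k$ rows, give each row $s$
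quadruples of its own, and let it contain one column from each. There are
$4^{ks}$ such graphs, and all have $\OPT_t=1$. Each is determined by the union $X$
of its rows. If $\gain(R)\ge1-\eps_0$, then the union of the covers of all rows
differs from $X$ in at most $\eps_0ks$ columns, and it is one of the $2^k$ sets
$V_I$. For small $\eps_0$, a fixed $R$ is therefore a correct answer for at most
$2^k\sum_{i\le\eps_0ks}\binom{4ks}i\le2^{3ks/2}$ graphs. Fix the coins and the
order so that the algorithm succeeds on two thirds of the graphs. It has at most
$2^S$ outputs, so $2^S\ge\frac23\,2^{ks/2}$ and $S=\Omega(ks)$.

\emph{The term $kt^2$.}
If $t$ is bounded by a constant or by a fixed power of $\log k$, then
$kt^2/\log^ck=O(ks)$ for large $c$, and we are done. We are also done if
$p>kt^2$. So we may use the construction of Section~\ref{sec:rows} and assume that
$2p\le2k^3\le2^{w/10}$.

Alice and Bob use public coins for the algorithm and for a uniformly random order
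of the rows. Alice is responsible for the first half of the stream and Bob for
the second half. By Hoeffding's inequality for sampling without replacement, with
probability at least $1-2Ke^{-\Omega(w)}\ge0.99$ no group has more than
$\ell=\rho/2+w/20$ equation rows in either half. In this case the players fill
their equation rows with the first equations of their lists. They simulate the
algorithm with $2p$ messages of $S$ bits, the last of which is the final memory
state. This determines $R$, and hence the vectors $\hat y_a$ of
Lemma~\ref{lem:decode}. For any other order they output zero vectors.

Whenever they simulate the algorithm, each real group has $\rho$ independent
random equations satisfied by $y_a$, and their distribution does not depend on the
order. A fixed vector $y'\ne y_a$ violates each equation independently with
probability $1/2$. So it violates fewer than $\rho/100$ of them with probability
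at most $2^{-0.9\rho}=2^{-1.35w}$. With probability at least
$1-K2^{-0.35w}\ge0.99$, this happens for no $a$ and no $y'\ne y_a$. If moreover
the algorithm succeeds, then Lemma~\ref{lem:decode} implies that $\hat y_a=y_a$
for at least $0.9K$ groups.

The expected fraction of correct vectors is thus at least $0.9\,(2/3-0.02)>1/2$,
and this remains true for some fixed choice of the public coins. By
Lemma~\ref{lem:comm}, $2pS>10^{-5}Kw^2$. Since $K\ge k/4$ and
$w\ge t/\polylog k$, Theorem~\ref{thm:lower} follows.

\subsection{Proof of Proposition~\ref{prop:sample}}

By \eqref{eq:rows}, a solution which maximizes $\bar f$ has the required gain. For
the converse, restrict attention to graphs with rows of size at most $t$ on $4kt$
fixed columns and with $m=O(kt^2)$. Reservoir sampling turns the procedure into a
one-pass algorithm for these graphs which uses $O(Nt\log k)$ bits.
Theorem~\ref{thm:lower} with $s=t$ gives $Nt\log k=\Omega(kt^2/\log^ck)$.

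\section{Related Work}
\label{sec:related}

The closest work is that of Neumann and Miettinen~\cite{NM20}, from which we take
the streaming model and the quality measure. They prove the bound $\Theta(ks)$
for planted biclusters under a separation condition. Garg et al.~\cite{GHPS26}
prove multi-pass memory lower bounds for detecting a planted biclique among
arriving rows. Their bounds grow with the amount of background noise in which the
biclique is hidden. Our bound has a different source: it depends on the overlap,
and Theorem~\ref{thm:upper} shows that the dependence on $m$ and $n$ is only
polylogarithmic.

Miettinen et al.~\cite{MMGDM08} brought BMF to data mining, and Chandran et
al.~\cite{CIK16} proved a conditional lower bound on its running time which is
doubly exponential in $k$. Streaming algorithms which approximate the error
within a factor $1+\eps$ were given by Bhattacharya et al.~\cite{BGJK19}, with
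four passes, and by Velingker et al.~\cite{VVWZ23}, with two. This guarantee is
stronger than ours, so Theorem~\ref{thm:lower} applies to it as well. Their space
bounds are at least exponential in $k$ and linear in $n$.

Parnas et al.~\cite{PRS19} test whether a matrix has Boolean rank at most $k$ by
sampling $\tilde O(k^2/\eps^3)$ rows and columns. They measure errors relative to
$mn$, which is not informative for sparse graphs. Covering arguments for
real-valued dictionary learning appear in Vainsencher et al.~\cite{VMB11}. The
idea behind Lemma~\ref{lem:classes}, to describe a solution by its restriction to
a random sample, is familiar from dense constraint satisfaction
problems~\cite{AFKK03}. Liberty et al.~\cite{LMTU16} and Chierichetti et
al.~\cite{CGKPTT26} show that sampling rows is essentially optimal for sketches
which must answer all itemset or intersection queries. In contrast, the algorithms
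in Theorem~\ref{thm:lower} only output one solution of their own choice.

Quadratic communication lower bounds for linear algebra over finite fields are due
to Sun and Wang~\cite{SW12}, Li et al.~\cite{LSWW14}, and Sherstov and
Storozhenko~\cite{SS24}. Dagan et al.~\cite{DKS19} prove such bounds for
real-valued linear prediction. Lemma~\ref{lem:comm} is a statement of the same
kind. We included a proof because we need a search version for many planted
systems, of which only a constant fraction are solved. We are not aware of an
earlier space lower bound for BMF with constant additive error in the gain which
exceeds the size of the output.

\section{Conclusion}
\label{sec:conclusion}

We showed that approximating the relative Hamming gain with overlap $t$ takes
$\tilde\Theta(k(s+t^2))$ space. Up to logarithmic factors, memory proportional to
the output therefore suffices exactly when each vertex joins at most $\sqrt s$
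clusters.

Three questions remain. We did not determine the optimal dependence on $\eps$ or
the logarithmic factors. Our constant $\eps_0$ is very small, so the lower bound
does not conflict with the good empirical behavior of \sofa{}, and it is open
whether a constant \emph{fraction} of the optimal gain, minus $\eps$, can always be
reached in $\tilde O(ks)$ space. Finally, our hard instances rely on the tight
budget of $k$ clusters, and we do not know whether the term $kt^2$ survives when
the algorithm may return $2k$.

\end{document}
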